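# Sharp Parameter Conditions for Two-Sweep Asynchronous Relaxation of Linear Complementarity Problems with H₊-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected asynchronous multisplitting method of Bai and Huang, whose local steps consist of two sweeps with parameters $(\gamma_1,\omega_1)$ and $(\gamma_2,\omega_2)$. The system matrix is an H-matrix with positive diagonal, and the multisplitting is compatible with it. For Jacobi scaling and $0\le\gamma_k\le\omega_k$, we find in closed form exactly which parameters give convergence for all problems with Jacobi radius below a given bound, all such multisplittings and all schedules. One of the two sweeps may be expansive. The criterion stays sufficient whenever $\omega_2\ge\min\{1,\gamma_2\}$, and it is then also necessary if the processors may choose their own orderings. It extends to general diagonal scalings. An example of order three shows that, outside this range, the projection can destroy convergence.

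*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, Unsymmetric relaxation, Exact convergence region.

## 1. Introduction

Given $M=(m_{kj})\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $z\in R^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.$$

Bound-constrained quadratic programs and discretized obstacle problems take this form. Large instances are often solved by projected relaxation; see Cryer [9], Mangasarian [12], Ahn [1] and the survey [11].

Multisplitting versions were developed by Bai and Evans [3] and by Bai, Evans and Wang [5]; see also [4]. Bai and Huang [6] introduced an asynchronous method with partial updates, componentwise delays and two sweeps per local step. Let $D=\mathrm{diag}(M)$ and $\rho_M=\rho(|I-D^{-1}M|)$. For H-matrices with positive diagonal and the Jacobi scaling $D^{-1}$, their analysis gives convergence when

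$$0\le\gamma_k\le\omega_k,\qquad 0<\omega_k<\frac{2}{1+\rho_M},\qquad k=1,2. \tag{1.1}$$

As far as we know, the later analyses of projected methods on this matrix class also make each sweep a contraction. That approach cannot go further: the comparison matrix of a projected SOR sweep is convergent exactly when $\omega<2/(1+\rho_M)$ [14, Theorem 5.2]. For the related modulus-based methods, the restriction $\gamma\le\omega$ was removed in [10], and two-step multisplittings were studied in [15]. For sequential SSOR on linear systems, Neumaier and Varga [13] found the exact convergence domain over the class of H-matrices. Experiments in [2] indicate that two sweeps enlarge the convergence domain of asynchronous LCP methods.

In this paper we replace (1.1) by a single condition $\Theta(\rho)<1$, where $\rho$ bounds $\rho_M$. The number $\Theta$ is the worst amplification of the error by one *unprojected* local step, including the cancellation between the sweeps. For Jacobi scaling the results are as follows.

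- The condition is sufficient for the projected method whenever $\omega_2\ge\min\{1,\gamma_2\}$. The rate per epoch is independent of the dimension and of the weights (Theorem 4.1, which also treats general diagonal scalings).
- For $\gamma_k\le\omega_k$ it is necessary over the class of problems and multisplittings. For other parameters it is necessary if the processors may order their unknowns differently (Theorem 4.2).
- $\Theta$ has a closed form (Theorem 4.3). For $\gamma_1=\gamma_2=0$ and $\omega_{1,2}=1\pm t$, the bound $t<(1-\rho)/(1+\rho)$ from (1.1) becomes the sharp bound $t<\sqrt{(1-\rho)/(1+\rho)}$.
- If $\omega_2<\min\{1,\gamma_2\}$, the projected method can cycle although the unprojected one converges for every linear system of the class (Example 5.3).

The main difficulty is that the projection destroys the cancellation between the sweeps. A projected step can increase the maximum norm of the error even when $\Theta<1$ (Example 5.2). We use the box argument of Bertsekas [7], but center the boxes at solutions of auxiliary problems whose obstacle moves with the radius of the box. The lower bounds use the device of Chazan and Miranker [8] of choosing outdated values with the worst signs.

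## 2. Preliminaries

Inequalities, absolute values and the positive part $x_+$ are taken entrywise. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $N=\{1,\dots,n\}$. For a matrix $M$ with positive diagonal $D$, put

$$C=(c_{kj})=I-D^{-1}M,\qquad \tilde q=D^{-1}q,\qquad \rho_M=\rho(|C|).$$

We call $\rho_M$ the Jacobi radius. The matrix $M$ is an H-matrix exactly when $\rho_M<1$, and is then called an H₊-matrix. The following facts are standard; see, e.g., [3].

**Lemma 2.1.** *Let $\rho_M<\rho<1$. There is $u>0$ with $|C|u\le\rho u$. The LCP is equivalent to $z=(Cz-\tilde q)_+$ and has a unique solution $z^*$.*

Indeed, one may take $u=(\rho I-|C|)^{-1}\mathbf 1$. The fixed-point map is then a contraction in the maximum norm weighted by $u$.

## 3. Establishment of the Methods

Let the sets $J_1,\dots,J_\alpha$ cover $N$, one for each processor. A multisplitting consists of decompositions $M=D+L_i+U_i+W_i$ and weights $E_i=\mathrm{diag}(e_k^{(i)})\ge0$ with $\sum_iE_i=I$. Here $L_i$ is strictly lower triangular, $U_i$ is strictly upper triangular, and $L_i,U_i,E_i$ vanish outside $J_i\times J_i$. As in [6], all multisplittings are assumed *compatible*:

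$$|M-D|=|L_i|+|U_i|+|W_i|.$$

Thus each entry of $L_i$ or $U_i$ is the corresponding entry of $M$ times a number in $[0,1]$.

A *schedule* consists of sets $J_i(p)\subseteq J_i$, not all empty at a given $p$, and integers $0\le\pi_k^{(i)}(p)\le p$. Every $k\in J_i$ lies in infinitely many $J_i(p)$, and $\pi_k^{(i)}(p)\to\infty$ as $p\to\infty$.

Fix $\gamma_1,\gamma_2\ge0$, $\omega_1,\omega_2>0$ and positive diagonal matrices $\Phi_1,\Phi_2$. The following is Method I of [6].

**Method A.** Choose $z^0\in R^n$. At step $p$, processor $i$ reads the vector $x$ with $x_k=z_k^{\pi_k^{(i)}(p)}$. It sets $y_k=v_k=x_k$ for $k\notin J_i(p)$. For $k\in J_i(p)$ it computes, first in increasing and then in decreasing order,

$$\begin{aligned}y_k&=\big(x-\Phi_1[\gamma_1L_i(y-x)+\omega_1(Mx+q)]\big)_{k,+},\\ v_k&=\big(y-\Phi_2[\gamma_2U_i(v-y)+\omega_2(My+q)]\big)_{k,+},\end{aligned}\tag{3.1}$$

where the subscript denotes the positive part of the $k$-th entry. With $v^{p,i}$ the result, the new iterate is

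$$z_k^{p+1}=z_k^p+\sum_{i:\,k\in J_i(p)}e_k^{(i)}\,(v_k^{p,i}-z_k^p).\tag{3.2}$$

We also allow more freedom.

**Method B.** Proceed as in Method A, but let the splitting, the matrices $\Phi_1,\Phi_2$ and the ordering of $N$ depend on $i$ and $p$. Triangularity and the directions of the sweeps refer to the ordering in use.

Put $\nu_k=\gamma_k/\omega_k$. Row $k$ uses the effective relaxation factors

$$(\sigma,\tau)=\big(\omega_1(\Phi_1D)_{kk},\ \omega_2(\Phi_2D)_{kk}\big).$$

We assume that they all lie in a fixed compact set $\Omega\subset(0,\infty)^2$. For Method A one can take the finite set of pairs that occur. For *Jacobi scaling*, $\Phi_1=\Phi_2=D^{-1}$, we take $\Omega=\{(\omega_1,\omega_2)\}$. Throughout, $a=1-\sigma$ and $b=1-\tau$, so that $b\sigma+\tau=1-ab$.

Define

$$r_j=x_j+\nu_1(y_j-x_j),\qquad s_j=y_j+\nu_2(v_j-y_j).$$

We call $(x_j,y_j)$, $(r_j,y_j)$ and $(x_j,s_j)$ the *W-, L- and U-pairs* of index $j$. By compatibility, (3.1) reads

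$$y_k=(ax_k+\sigma g_k)_+,\qquad v_k=(\hat v_k)_+,\qquad \hat v_k=by_k+\tau h_k,\tag{3.3}$$

$$(g_k,h_k)=\sum_{j\ne k}c_{kj}P_{kj}-\tilde q_k(1,1).\tag{3.4}$$

If $j$ precedes $k$, then $P_{kj}$ is a convex combination of the W- and L-pairs of $j$. If $j$ follows $k$, it is a convex combination of the W- and U-pairs. If $j$ is not updated, then $P_{kj}=(x_j,x_j)$.

Finally, we define *epochs*. Let $p_0=0$, and let $p_{t+1}$ be the least integer greater than $p_t$ with these two properties:

- for every $i$, each $k\in J_i$ lies in $J_i(p)$ for some $p\in[p_t,p_{t+1})$;
- $\pi_k^{(i)}(p)\ge p_t$ for all $i$, $k$ and $p\ge p_{t+1}$.

## 4. Convergence Theories

Let $0<\rho<1$. For $(\sigma,\tau)\in\Omega$ and real $x,g,h$, the unprojected values are

$$y^\circ=ax+\sigma g,\quad v^\circ=by^\circ+\tau h,\quad r^\circ=x+\nu_1(y^\circ-x),\quad s^\circ=y^\circ+\nu_2(v^\circ-y^\circ).\tag{4.1}$$

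Their W-, L- and U-pairs are $(x,y^\circ)$, $(r^\circ,y^\circ)$ and $(x,s^\circ)$.

A *chain* of length $l\ge1$ has nodes $0,\dots,l$ with inputs $x_j\in[-1,1]$. Each node $j<l$ carries an element of $\Omega$, and each node $0<j<l$ has a type W, L or U. Node $l$ sends $(x_l,x_l)$ to node $l-1$. A node $j<l$ evaluates (4.1) with $x=x_j$ and with $(g,h)$ equal to $\rho$ times the pair it receives. If $j>0$, it sends the pair of its own type to node $j-1$.

At node $0$ we obtain $v^\circ=\sum_jd_j\rho^jx_j$, where the $d_j$ do not depend on $\rho$. The *gain* of the chain is $\sum_j|d_j|\rho^j$. Put

$$\kappa=\rho\max_\Omega\max\{\nu_1\sigma,\nu_2\tau\}.$$

We define $\Theta(\rho)$ as the supremum of the gains if $\kappa<1$, and as $\infty$ otherwise. Let $K\subset R^2$ be the closed convex hull of all pairs sent in all chains, and set

$$G=\sup_{(\xi,\eta)\in K}\xi,\qquad H=\sup_{(\xi,\eta)\in K}\eta,\qquad \bar h=\rho H.$$

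**Lemma 4.1.** *Let $\kappa<1$.*

(1) *$K$ is compact and $K=-K$. It is the closed convex hull of the points $(x,x)$, $|x|\le1$, and of the three pairs formed from $|x|\le1$, $(g,h)\in\rho K$ and $(\sigma,\tau)\in\Omega$. The maximum of $|v^\circ|$ over these data is $\Theta(\rho)$.*

(2) *$\Theta$ and $H$ are continuous in $\rho$, and $\Theta$ is strictly increasing.*

(3) *There is $\bar g$ with $|\bar g|\le\rho$ and $(\bar g,\bar h)\in\rho K$.*

(4) *If $\Theta(\rho)<1$ and $\Omega$ contains a pair with $\tau\ge1$, then $\bar h<1$.*

*Proof.* We have $r^\circ=(1-\nu_1\sigma)x+\nu_1\sigma g$ and $s^\circ=(1-\nu_2\tau)y^\circ+\nu_2\tau h$. The first coordinate sent by a node is therefore at most, in modulus, a constant plus $\kappa$ times the one received. Hence first coordinates are uniformly bounded. So is $y^\circ$, and the same argument then bounds the second coordinates. The rest of (1) follows because (4.1) is linear in $(x,g,h)$.

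Both $\Theta$ and $H$ are finite suprema of polynomials in $\rho$ with nonnegative coefficients. They are therefore convex, and so continuous. By (1),

$$\Theta(\rho)=\max_\Omega\Big\{|ab|+\rho\max_K(b\sigma\xi+\tau\eta)\Big\}.\tag{4.2}$$

The inner maximum is positive, since $(0,\sigma\rho)\in K$. The set $K$ grows with $\rho$, as one sees by rescaling the inputs of a chain. This proves (2).

An L-pair has the same second coordinate as the corresponding W-pair. All other pairs sent have first coordinate in $[-1,1]$. Compactness gives (3).

For (4), take $x=g=\bar g$ and $h=\bar h$. Then $v^\circ=b\bar g+\tau\bar h<1$, so $\tau\bar h<1+|b|=\tau$. ∎

In the next two lemmas we assume

$$\Theta:=\Theta(\rho)<1,\qquad\text{and either }\ \nu_2\le1\ \text{ or }\ \bar h<1.\tag{4.3}$$

Let $\tau_0=\min_\Omega\tau$, and define

$$\begin{array}{lll}\hat K=K,&\theta=\max\{\Theta,\ \bar h,\ 1-\tau_0(1-\bar h)\}&\text{if }\bar h<1,\\[2pt] \hat K=\mathrm{conv}(K\cup[-1,1]^2),&\theta=\max\{\Theta,\ \rho\}&\text{if }\bar h\ge1.\end{array}$$

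Then $\rho\le\theta<1$. In the second case, Lemma 4.1(4) gives $b>0$ throughout $\Omega$. So $b\sigma\xi+\tau\eta$ is maximized over the square at $(1,1)\in K$. In both cases, therefore,

$$|g|\le\rho G,\quad |h|\le\bar h,\quad |v^\circ|\le\Theta\qquad\text{for }|x|\le1,\ (g,h)\in\rho\hat K.\tag{4.4}$$

We now consider a single projected row, with an obstacle $o$ and a downward shift $w$ of its data. Call $(o,w)$ *admissible* if $o\le1$, $w\ge0$ and the following hold.

(A1) If $\bar h\ge1$, then $(1-\tau)o+\tau(\bar h-w)\le\Theta$ for every $(\sigma,\tau)\in\Omega$.

(A2) Either $w=0$, or $o=1$, or $\bar h\ge1$ and equality holds in (A1) for some $(\sigma',\tau')\in\Omega$.

In the last alternative, compare the equality with the bound $v^\circ\le\Theta$ for the data $(x,\bar g,\bar h)$ and the pair $(\sigma',\tau')$. Since $\tau'<1$, we get

$$o\ge(1-\sigma')x+\sigma'\bar g\qquad\text{for all }|x|\le1.\tag{4.5}$$

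The choice $x=\bar g$ gives $o\ge-\rho$. Hence, for every admissible $(o,w)$,

$$w>0\quad\Longrightarrow\quad o\ge-\rho.\tag{4.6}$$

**Lemma 4.2.** *Let $(o,w)$ be admissible, $\max\{o,-1\}\le x\le1$ and $(\sigma,\tau)\in\Omega$. Put*

$$y=\max\{o,\ ax+\sigma(g-w)\},\qquad \hat v=by+\tau(h-w),\qquad v=\max\{o,\hat v\},$$

*and $r=x+\nu_1(y-x)$, $s=y+\nu_2(v-y)$.*

(1) *If $|g|\le\rho G$, then $(x,y)$ and $(r,y)$ lie in $K$.*

(2) *If $(g,h)\in\rho\hat K$, then $\hat v\le\theta$, $v\ge-\theta$ and $(x,s)\in\hat K$.*

*Proof.* Let $y^\circ,v^\circ,s^\circ$ be given by (4.1) with the same $x,g,h$.

(1) The numbers $\eta$ for which both $(x,\eta)$ and $(x+\nu_1(\eta-x),\eta)$ lie in $K$ form an interval. By Lemma 4.1(1), it contains $x$ and every number $(1-\sigma')x+\sigma'g'$ with $(\sigma',\tau')\in\Omega$ and $|g'|\le\rho G$. It suffices to bound $y$ on both sides by such numbers.

From above, $y\le\max\{x,y^\circ\}$. From below, we have $y\ge y^\circ$ if $w=0$, and $y\ge1=x$ if $o=1$. In the remaining alternative, use $y\ge o$ and (4.5).

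(2) *The upper bound.* We always have $y\ge y^\circ-\sigma w$. If equality holds, or if $b\le0$, then

$$\hat v\le v^\circ-(1-ab)w\le\Theta,$$

because $|ab|<1$ by (4.2). Otherwise $y=o$ and $b>0$, so $\hat v\le bo+\tau(\bar h-w)$. This is at most $\Theta$ if $\bar h\ge1$, by (A1). It is at most $1-\tau(1-\bar h)\le\theta$ if $\bar h<1$.

*The lower bound.* If $w>0$, then $v\ge o\ge-\rho$ by (4.6). Let $w=0$. If $y=y^\circ$ or $b\ge0$, then $v\ge v^\circ\ge-\Theta$. Otherwise $y=o$ and $\tau>1$, so $\bar h<1$ by Lemma 4.1(4). Then

$$v=o+\tau(h-o)_+\ge h\ge-\bar h\ge-\theta.$$

*The U-pair.* The two bounds give $|v|\le1$. If $\bar h\ge1$, then $\nu_2\le1$, and $(x,s)$ lies on the segment from $(x,y)\in K$ to $(x,v)\in[-1,1]^2$.

Now let $\bar h<1$, so that $\hat K=K$ and either $o=1$ or $w=0$. The interval $I=\{\eta:(x,\eta)\in K\}$ contains $x$, $y$ and $s^\circ$. We show that $s\in I$ in three cases.

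*Case 1: $o=1$.* Then $x=v=1\le y$. If $\nu_2\le1$ or $y=1$, then $1\le s\le y$. Otherwise $\nu_2>1$ and $1<y\le y^\circ$. Since $v^\circ\le1$,

$$s^\circ=\nu_2v^\circ-(\nu_2-1)y^\circ\le\nu_2-(\nu_2-1)y=s\le1.$$

*Case 2: $w=0$ and $y=y^\circ$.* Since $y\ge o$, the number $v=\max\{o,v^\circ\}$ lies between $y$ and $v^\circ$. Hence $s$ lies between $y$ and $s^\circ$.

*Case 3: $w=0$ and $y=o>y^\circ$.* Put $\lambda=\nu_2\tau$. Then $s=o+\lambda(h-o)_+\ge y$, with equality if $h\le o$. So let $s=(1-\lambda)o+\lambda h$. We need an element of $I$ that is at least $s$.

If $\lambda\ge1$, then $s\le(1-\lambda)y^\circ+\lambda h=s^\circ$. If $\lambda<1$, then $s\le\phi(x)$, where $\phi(\xi)=(1-\lambda)\xi+\lambda\bar h$.

- For $x\le\bar g$ we have $x\le ax+\sigma\bar g$. So $\phi(x)$ is at most the value of $s^\circ$ for the data $(x,\bar g,\bar h)$, which lies in $I$.
- For $x>\bar g$, note that $(\bar g,\phi(\bar g))$ is the U-pair of the data $(\bar g,\bar g,\bar h)$ and so lies in $K$. Also $(1,1)\in K$ and $\phi(1)\le1$. The segment joining these two points of $K$ contains a point $(x,\eta)$ with $\eta\ge\phi(x)$. ∎

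Next we construct boxes in which every row is admissible. Suppose that $\|C\|\le\rho$. For $\delta\ge0$ define

$$\psi_\delta(t)=\begin{cases}\max\{t,\,-\delta\},&\bar h<1,\\ \max\{t,\ -\delta,\ \max_\Omega[\tau(t+\bar h\delta)-\Theta\delta]\},&\bar h\ge1.\end{cases}$$

This function is $1$-Lipschitz in $t$ and $(1+\bar h)$-Lipschitz in $\delta$, and $\psi_0(t)=t_+$. By the contraction principle, the equations

$$\mu_k=\psi_\delta\big((C\mu-\tilde q)_k\big),\qquad k\in N,\tag{4.7}$$

have a unique solution $\mu(\delta)$. It satisfies

$$\mu(0)=z^*,\qquad\|\mu(\delta)-\mu(\delta')\|\le\Lambda|\delta-\delta'|,\qquad\Lambda=\frac{1+\bar h}{1-\rho}.\tag{4.8}$$

Put

$$I_k(\delta)=[(\mu_k(\delta)-\delta)_+,\ \mu_k(\delta)+\delta],\qquad \mathcal B_\delta=\prod_kI_k(\delta).$$

These intervals are nonempty because $\mu_k(\delta)\ge-\delta$.

**Lemma 4.3.** *Let $\|C\|\le\rho$ and $\delta>0$.*

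(1) *If a local step reads $x\in\mathcal B_\delta$, then every updated index satisfies $\hat v_k\le\mu_k(\delta)+\theta\delta$ and $v_k\ge\mu_k(\delta)-\theta\delta$.*

(2) *If $\delta\ge\|\tilde q\|/(1-\rho)$, then $0\in\mathcal B_\delta$.*

*Proof.* Write $\mu=\mu(\delta)$ and set

$$o_k=-\mu_k/\delta,\qquad w_k=\big(\mu_k-(C\mu-\tilde q)_k\big)/\delta.$$

By (4.7), $(o_k,w_k)$ is admissible.

Replace each of $x_k,y_k,\hat v_k,v_k,r_k,s_k$ by its difference from $\mu_k$, divided by $\delta$. Then (3.3) becomes the recursion of Lemma 4.2 with $(o,w)=(o_k,w_k)$ and $(g,h)=\sum_jc_{kj}P_{kj}$, where the $P_{kj}$ are formed from the new variables. Moreover $\max\{o_k,-1\}\le x_k\le1$. The pairs of indices that are not updated lie in $K$.

First run through the updated indices in increasing order. The first coordinate of $P_{kj}$ involves only $x_j$ and, if $j$ precedes $k$, also $r_j$. By induction $|g|\le\rho G$, so Lemma 4.2(1) puts all W- and L-pairs in $K$.

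Then run through them in decreasing order. The point $P_{kj}$ involves a U-pair only if $j$ follows $k$. By induction all $P_{kj}$ lie in the symmetric convex set $\hat K$. Hence $(g,h)\in\rho\hat K$, and Lemma 4.2(2) applies to row $k$. This proves (1).

By (4.6), each $\mu_k$ either equals $(C\mu-\tilde q)_k$ or lies in $[-\delta,\rho\delta]$. So $\|\mu\|\le\max\{\delta,\ \rho\|\mu\|+\|\tilde q\|\}$. Under the hypothesis of (2) this gives $\|\mu\|\le\delta$, and hence $0\in\mathcal B_\delta$. ∎

**Theorem 4.1.** *Let $M$ be an H₊-matrix with $\rho_M\le\rho<1$, and let $\Theta(\rho)<1$. Assume at least one of the following:*

(a) *$\gamma_2\le\omega_2$;*

(b) *$\Omega$ contains a pair with $\tau\ge1$;*

(c) *$\rho H<1$.*

*Then Methods A and B converge to $z^*$ for every $q$, every $z^0\in R^n$, every compatible multisplitting and every schedule. Moreover, there are constants $c$ and $\chi<1$ such that $\|z^p-z^*\|\le c\chi^t$ for $p\ge p_t$. The factor $\chi$ depends only on $\rho,\nu_1,\nu_2$ and $\Omega$.*

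*Proof.* By Lemma 4.1(4), condition (4.3) holds. By Lemma 4.1(2), it persists when $\rho$ is slightly increased, so we may assume $\rho_M<\rho$. Rescale the unknowns by the vector $u$ of Lemma 2.1. This preserves the form of (3.2)–(3.4) and gives $\|C\|\le\rho$.

*Step 1: enlarged boxes.* The maps $x\mapsto\hat v_k$ have a common Lipschitz constant $\Lambda_1$ that depends only on $\rho,\nu_1,\nu_2,\Omega$. Indeed, for the differences $\Delta$ between two evaluations of a local step, (3.3) and (3.4) give

$$\|\Delta y\|\le c_1\|\Delta x\|+\kappa\|\Delta y\|,\qquad\|\Delta v\|\le c_2\|\Delta y\|+\kappa\|\Delta v\|,$$

with $c_1,c_2$ depending only on these data, and $\hat v_k$ is a linear expression in $y$ and $v$.

Put $\varepsilon=(1-\theta)/(2\Lambda_1)$ and $\theta_1=(1+\theta)/2$. Let $\mathcal B_\delta^+$ be the box of points within distance $\varepsilon\delta$ of $\mathcal B_\delta$. If a local step reads $x\in\mathcal B_\delta^+$, then Lemma 4.3(1) gives

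$$(\mu_k(\delta)-\theta_1\delta)_+\le v_k\le(\mu_k(\delta)+\theta_1\delta)_+$$

for every updated $k$. Let $\zeta=1-(1-\theta_1)/(1+\Lambda)$. By (4.8),

$$\mu_k(\zeta\delta)+\zeta\delta\ge\mu_k(\delta)+\theta_1\delta,\qquad \mu_k(\zeta\delta)-\zeta\delta\le\mu_k(\delta)-\theta_1\delta.$$

Consequently

$$v_k\in I_k(\delta)\cap I_k(\zeta\delta).\tag{4.9}$$

*Step 2: boundedness.* By Lemma 4.3(2), $z^0\in\mathcal B_{\delta_0}^+$ for a large $\delta_0$. Formula (3.2) is a convex combination in each coordinate. So (4.9) and induction give $z^p\in\mathcal B_{\delta_0}^+$ for all $p$.

*Step 3: contraction.* Suppose that $z^p\in\mathcal B_\delta^+$ for all $p\ge p_t$. From step $p_{t+1}$ on, every vector read lies in $\mathcal B_\delta^+$.

Let $d_k^p$ be the distance from $z_k^p$ to $I_k(\zeta\delta)$. At $p=p_{t+1}$ it is at most $(2+2\varepsilon)\delta$, because $I_k(\zeta\delta)$ meets $I_k(\delta)$. By (3.2), (4.9) and convexity,

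$$d_k^{p+1}\le\Big(1-\sum_{i:\,k\in J_i(p)}e_k^{(i)}\Big)d_k^p,\qquad p\ge p_{t+1}.$$

The weights subtracted during one epoch add up to at least $1$. Each epoch therefore multiplies $d_k^p$ by at most $\exp(-1)$.

Choose an integer $t_0$ with $(2+2\varepsilon)\exp(-t_0)\le\varepsilon\zeta$. Then $z^p\in\mathcal B_{\zeta\delta}^+$ for all $p\ge p_{t+1+t_0}$. By (4.8), every $z\in\mathcal B_\delta^+$ satisfies $\|z-z^*\|\le(1+\varepsilon+\Lambda)\delta$. The theorem follows with $\chi=\zeta^{1/(1+t_0)}$. ∎

**Remark 4.1.** Suppose that $\gamma_k\le\omega_k$ and $\Omega\subset(0,2/(1+\rho))^2$. Then $\kappa<1$, and induction along a chain gives $|y^\circ|\le1$, $|v^\circ|\le|b|+\rho\tau<1$ and $K\subseteq[-1,1]^2$. So $\Theta(\rho)<1$, and Theorem 4.1 contains (1.1).

It also contains [6, Theorem 4.1], once the bound $\omega_k\le1/\min_j(\Phi_kD)_{jj}$ printed there is read with a maximum. This correction is needed. For $M=I$, $q_1=-1$, $\Phi_k=\mathrm{diag}(1,1/3)$ and $\omega_k=3$, the value $z_1=0$ is stationary although $z_1^*=1$. Likewise, the endpoint $2/(1+\rho_M)$ allowed in [6, Theorem 4.3] must be excluded, as $M=I$ and $\omega_k=2$ show.

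We turn to necessity.

**Lemma 4.4.** *Assume $ab\ne1$ on $\Omega$. Let $M=I-C$ have order $n$ and unit diagonal, and let $R\in R^n$ be positive. Suppose that for each $k$ there is a local step on a set $S_k\ni k$ whose unprojected output $v_k$ has linear part $\sum_jd_{kj}x_j$, with*

$$\beta_k:=\sum_j|d_{kj}|R_j/R_k\ge1.$$

*Then there is an LCP of order $n+1$ with the same Jacobi radius on which these steps, together with single-index updates, produce a nonconvergent run with delays at most one.*

*Proof.* Take $z^*=Z\mathbf 1$ and $q=-Mz^*$. The number $Z$ will be so large that no projection is active in the first $n$ rows. Attach two processors to each $k$. Both perform the given step on $S_k$. Their weights at $k$ are $(1+1/\beta_k)/2$ and $(1-1/\beta_k)/2$, and their other weights are zero.

Suppose that the last two iterates are $z^*+R$ and $z^*-R$, in either order, and fix a sign $\epsilon$. The first processor can read the errors $\epsilon\,\mathrm{sign}(d_{kj})R_j$, with either sign if $d_{kj}=0$, and the second can read their negatives. The outputs are $z_k^*\pm\epsilon\beta_kR_k$, whose weighted mean is $z_k^*+\epsilon R_k$. So the iterates can alternate between $z^*+R$ and $z^*-R$ for ever.

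To start this run, add an unknown $z_{n+1}$ with its own processor and $z_{n+1}^0=1$. Its row of $M$ is the last unit row. Take $q_{n+1}$ so large that its first update sets it to zero, where it stays. Place the new entries $m_{k,n+1}$ in the matrices $W_i$. The Jacobi radius does not change, since the enlarged matrix is block triangular.

Let the first $n$ entries of $z^0$ be $z^*+R$. At $p=0$ the processors attached to $k$ update only the index $k$. They obtain

$$z_k^*+abR_k+(1-ab)\big((CR)_k-m_{k,n+1}\big).$$

Choose $m_{k,n+1}$, independently of $Z$, so that this equals $z_k^*-R_k$. From then on, all processors read the current value $z_{n+1}=0$. ∎

**Theorem 4.2.** *Let $0<\rho<\rho'<1$ and $\Theta(\rho)\ge1$.*

(1) *There is an LCP with an H₊-matrix and $\rho_M<\rho'$ on which Method B, with factors in $\Omega$, fails to converge to $z^*$ for some compatible multisplitting, some initial vector and some schedule with delays at most one.*

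(2) *For Jacobi scaling and $\gamma_k\le\omega_k$, $k=1,2$, the same holds for Method A.*

*Proof.* If $ab=1$ for some pair in $\Omega$, take $M=(1)$ and $q=-1$. Every point near $z^*=1$ is then stationary. So assume $ab\ne1$ on $\Omega$.

Fix $\varrho\in(\rho,\rho')$, and evaluate all chains at $\varrho$. We claim that some chain has gain greater than $1$. If $\kappa(\varrho)<1$, this follows from Lemma 4.1(2). Otherwise increase $\varrho$ slightly, so that $\kappa(\varrho)>1$. Use a pair attaining $\kappa$ at every node. Take the types W, L, …, L if $\kappa=\varrho\nu_1\sigma$, and U, …, U, W otherwise. The coefficient of $x_l$ in the output is $\sigma\tau\varrho^2\kappa^{l-2}$, which is unbounded in $l$. This proves the claim.

(1) Let the chain have length $l$. Put $n=l+1$ and $c_{k,k+1}=\varrho$, with indices modulo $n$, and let all other entries of $C$ vanish. Then $\rho_M=\varrho$.

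On $S_k=\{k,\dots,k+l-1\}$, let index $k+j$ play the role of node $j$. For $0<j<l$, put the entry $m_{k+j-1,k+j}$ in $L_i$, $U_i$ or $W_i$ according to the type of node $j$. Put all other off-diagonal entries in $W_i$. The order relations that this requires lie along a path, so some ordering satisfies them. Lemma 4.4 applies with $R=\mathbf 1$.

(2) Call a chain *pure* if it has no node of type L or no node of type U. We first show that some pure chain has gain greater than $1$. Suppose not. Let $K^U$ and $K^L$ be defined like $K$, using only chains without type L and without type U, respectively. Then $|v^\circ|\le1$ whenever $|x|\le1$ and $(g,h)$ lies in $\varrho K^U$ or in $\varrho K^L$.

Suppose that $|a|+\varrho\omega_1\le1$. For data in $\varrho K^U$ we have $|g|\le\varrho$, and so $|y^\circ|\le1$. Since $\nu_1\le1$, the L-pair lies on the segment from $(x,y^\circ)$ to $(y^\circ,y^\circ)$. It therefore belongs to $K^U$, and $K=K^U$.

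Suppose instead that $|a|+\varrho\omega_1>1$. Then $a<0$, and $K^L$ contains $\pm(-1,|a|+\varrho\omega_1)$ and $\pm(1,1)$. Hence it contains $[-1,1]^2$. For data in $\varrho K^L$, the U-pair lies on the segment from $(x,y^\circ)$ to $(x,v^\circ)\in[-1,1]^2$. So $K=K^L$.

In both cases all gains are at most $1$, a contradiction.

Take a pure chain of length $l$ and gain greater than $1$. Assume that it has no node of type L; in the other case, reverse the numbering below. For $n>l$ put

$$\vartheta=\max\Big\{1,\frac1{\varrho|1-ab|}\Big\},\qquad c_{k,k+1}=\varrho\ \ (k<n),\qquad c_{n1}=\frac{\vartheta^{\,l}}{|1-ab|},$$

with all other entries of $C$ zero. Let $R_k=\vartheta^{(k-n+l)_+}$.

For $k\le n-l$, the set $S_k=\{k,\dots,k+l-1\}$ realizes the chain in the natural ordering. Since $R_j\ge1=R_k$, we get $\beta_k\ge1$. For $k>n-l$, take $S_k=\{k\}$. The coefficient of the cyclically next unknown is $1-ab$ times the nonzero entry in row $k$ of $C$, so again $\beta_k\ge1$.

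Finally, $\rho_M=(c_{n1}\varrho^{n-1})^{1/n}<\rho'$ for large $n$. Lemma 4.4 completes the proof. ∎

It remains to evaluate $\Theta$.

**Theorem 4.3.** *Use Jacobi scaling, so that $a=1-\omega_1$ and $b=1-\omega_2$, and let $\rho\gamma_k<1$ for $k=1,2$. Then*

$$G=\max\Big\{1,\frac{\gamma_1-1}{1-\rho\gamma_1}\Big\},\qquad H=F(1),\qquad\Theta(\rho)=|ab|+\rho F(\omega_2),\tag{4.10}$$

*where, for $t\ge0$,*

$$\begin{aligned}f(t)&=\max\big\{|(1-t)\omega_1+t|,\ \ |(1-t)\omega_1+at|+\rho G\omega_1t,\\&\qquad\qquad|(1-t)(1-\gamma_1)\omega_1+at|+\rho G\omega_1|(1-t)\gamma_1+t|\big\},\\ T&=\max\Big\{f(\gamma_2),\ \frac{|1-\gamma_2|\,|\omega_1+a\gamma_2|}{1-\rho\gamma_2}\Big\},\\ F(t)&=\max\big\{f(t),\ |(1-t)\omega_1+a(1-\gamma_2)t|+\rho Tt\big\}.\end{aligned}$$

*In particular, for $\gamma_k=\omega_k$, with $G_k=\max\{1,(\omega_k-1)/(1-\rho\omega_k)\}$,*

$$\Theta(\rho)=|ab|+\rho\max\big\{|1-ab|G_1,\ \ |1-ab|G_2,\ \ |a\omega_2+b\omega_1|+\rho\omega_1\omega_2G_1\big\}.\tag{4.11}$$

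*Proof.* Lemma 4.1(1) gives $G=\max\{1,|1-\gamma_1|+\rho\gamma_1G\}$. This equation has the unique solution stated.

Let $\tilde F(t)$ be the maximum of $(1-t)\omega_1\xi+t\eta$ over $K$. Evaluate this functional on the generators in Lemma 4.1(1). The points $(x,x)$, the W-pairs and the L-pairs give the three terms of $f(t)$. The U-pairs give

$$|(1-t)\omega_1+a(1-\gamma_2)t|+\rho t\tilde F(\gamma_2).$$

At $t=\gamma_2$ this yields

$$\tilde F(\gamma_2)=\max\{f(\gamma_2),\ |1-\gamma_2||\omega_1+a\gamma_2|+\rho\gamma_2\tilde F(\gamma_2)\},$$

whose unique solution is $T$. Thus $\tilde F=F$, and (4.10) follows from (4.2).

For $\gamma_k=\omega_k$ we have $F(\omega_2)=T$. Formula (4.11) follows from $b\omega_1+\omega_2=\omega_1+a\omega_2=1-ab$ and $\max\{1,|a|+\rho\omega_1G_1\}=G_1$. ∎

Theorems 4.1 and 4.2 give the exact region.

**Corollary 4.1.** *Use Jacobi scaling, and let $0<\rho_*<1$ and $0\le\gamma_k\le\omega_k$. Method A converges to $z^*$ for all H₊-matrices with $\rho_M<\rho_*$, all $q$ and $z^0$, all compatible multisplittings and all schedules if and only if*

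$$\rho\max\{\gamma_1,\gamma_2\}<1\quad\text{and}\quad|ab|+\rho F(\omega_2)<1\qquad\text{for all }\rho\in(0,\rho_*).$$

*The same equivalence holds for Method B under the weaker assumption $\omega_2\ge\min\{1,\gamma_2\}$.*

Decreasing $\gamma_1$ or $\gamma_2$ moves the L- or U-pairs toward the W-pairs, so it cannot increase $\Theta$. Hence (4.11) also describes the pairs $(\omega_1,\omega_2)$ that are safe for all $\gamma_k\in[0,\omega_k]$.

These statements concern the whole class. A particular matrix or multisplitting may have a larger convergence region.

## 5. Numerical Results

The examples below use Jacobi scaling and can be checked by hand. They concern the range of convergence, not computing times.

**Example 5.1.** If $\omega_1=\omega_2=\omega>1$, the second term of $f$ gives $\Theta(\rho)\ge(\omega-1+\rho\omega)^2$. So for equal factors the bound in (1.1) cannot be improved over the class. Unequal factors do better.

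(i) Let $\omega_2=1$ and $\gamma_k=\omega_k$. Then (4.11) gives $\Theta=\rho G_1$, and $\Theta<1$ exactly when $\omega_1<(1+\rho)/(2\rho)$. This bound exceeds $2$ when $\rho<1/3$.

(ii) Let $\gamma_1=\gamma_2=0$, and let the two factors be $1+t$ and $1-t$ in either order, with $0<t<1$. Then

$$F(\omega_2)=\max\{1+t^2,\ 2t^2+\rho(1-t^2)\}=1+t^2.$$

So $\Theta<1$ exactly when $t^2<(1-\rho)/(1+\rho)$. By contrast, multiplying the separate norm bounds $|1-\omega_k|+\rho\omega_k$ of the two sweeps would require $t<(1-\rho^2)/(2\rho)$.

Table 1. Upper limits for the larger relaxation factor

| $\rho$ | 0.25 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Condition (1.1) | 1.600 | 1.333 | 1.053 | 1.005 |
| Case (i) | 2.500 | 1.500 | 1.056 | 1.005 |
| Case (ii) | 1.775 | 1.577 | 1.229 | 1.071 |

**Example 5.2.** Take $\rho=0.99$, $\omega_1=1.07$, $\omega_2=0.93$ and $\gamma_k=0$, so that $\Theta<1$. Let $n=3$ and $D=I$, with $c_{12}=c_{23}=\rho$ the only nonzero entries of $C$. Let $z^*=(0,3,3)^T$ and $q=-Mz^*$.

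A local step on all indices, applied to $x=z^*+(0,-1,1)^T$, gives $y_1=0$ and

$$v_1=\omega_2\rho\,(0.07+\rho\omega_1)>1.03.$$

The error has grown, although $\|C\|\le\rho$. Thus the balls centered at $z^*$ cannot replace the boxes $\mathcal B_\delta$.

**Example 5.3.** We show that hypotheses (a)–(c) cannot all be dropped from Theorem 4.1. Take

$$\gamma_1=0,\quad\omega_1=\tfrac74,\quad\gamma_2=\tfrac78,\quad\omega_2=\tfrac79,\qquad M=\begin{pmatrix}1&-\frac{24}{35}&0\\0&1&-\frac57\\ \frac57&0&1\end{pmatrix},\quad q=\frac17\begin{pmatrix}-16\\8\\-36\end{pmatrix}.$$

At $\rho=5/7$, Theorem 4.3 gives $G=1$, $T=49/32$ and $F(\omega_2)=7/6$. Hence $\Theta(5/7)=1/6+5/6=1$. Since $\rho_M^3=120/343<(5/7)^3$, we have $\Theta(\rho_M)<1$.

Without the projection, the method converges for every linear system with this Jacobi radius. Indeed, choose $\rho>\rho_M$ with $\Theta(\rho)<1$ and rescale so that $\|C\|\le\rho$. The two inductions in Lemma 4.3, applied to the errors with Lemma 4.1(1) in place of Lemma 4.2, bound each output error by $\Theta(\rho)$ times the norm of the input error.

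For the projected Method A, use two processors with

$$J_1=\{1,2,3\},\quad J_2=\{2,3\},\quad E_1=\mathrm{diag}(1,0,0),\quad E_2=\mathrm{diag}(0,1,1).$$

Let $L_1=L_2=U_2=0$, and let $m_{12}$ be the only nonzero entry of $U_1$. Starting from $z^0=(4,2,4)^T$, we obtain the following run.

Table 2. A cycle of Method A

| $p$ | Processor | Updated set | $x$ | $y$ | $z^{p+1}$ |
|---|---|---|---|---|---|
| 0 | 2 | $\{2,3\}$ | $(4,2,4)$ | $(4,\frac32,1)$ | $(4,0,2)$ |
| 1 | 1 | $\{1\}$ | $(4,0,2)$ | $(1,0,2)$ | $(2,0,2)$ |
| 2 | 2 | $\{2,3\}$ | $(2,0,2)$ | $(2,\frac12,5)$ | $(2,2,4)$ |
| 3 | 1 | $\{1,2,3\}$ | $(2,2,2)$ | $(\frac{49}{10},0,5)$ | $(4,2,4)$ |

The only delayed value is $x_3$ at $p=3$, which is one step old. In that step the projection raises $y_2$ from $-1$ to $0$. Then $v_2=17/9$ and

$$v_1=\tfrac{49}{10}-\tfrac{61}{30}+\tfrac{17}{15}=4.$$

Thus $z^4=z^0$, and repeating the four steps gives a periodic run.

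The exact region for $\omega_2<\min\{1,\gamma_2\}$ and $\rho H\ge1$ is therefore not described by $\Theta$ alone, and we leave it open.
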